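# THE LIMITS OF DETAILED BALANCE FOR BLACK-BOX MARKOV CHAIN SAMPLERS

Claude

*Autonomous unpublished manuscript*

Call a Markov chain sampler *exact* if it uses its target only through evaluations of an unnormalized density and leaves every target invariant. The standard examples are Metropolis kernels and their hybrids. This paper asks whether other exact samplers can do better when only density evaluations are counted. For rational-valued densities on a standard Borel space, an exact sampler that never makes more than $k$ evaluations per step can be run backward with at most $(3^k-1)/2$ evaluations on average. It is therefore a lifted Metropolis algorithm with auxiliary variables. An exponential cost of reversal cannot be avoided in general. Without a cost bound that holds for all targets, exact samplers can be exponentially faster than Metropolis algorithms. We construct one on $\{0,1\}^d$ that, on a specially designed class of targets, comes within $2^{-cd}$ of equilibrium in three steps from every state, using at most 31 evaluations per step on average. Every sampler that is reversible for all targets, and every mixture or cycle of such samplers, needs $2^{cd}$ evaluations on average to approach equilibrium throughout this class.

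*Key words and phrases.* Metropolis–Hastings algorithm, hybrid sampler, nonreversible chain, time reversal, query complexity.

## 1. Introduction

Suppose a posterior distribution $\pi$ is available only through a subroutine that evaluates a multiple of its density. A general-purpose Markov chain method is a single rule that leaves $\pi$ invariant whatever the subroutine computes. We call such a rule an exact sampler. The term refers to invariance, not to perfect simulation.

Tierney (1994) organized these rules around conditioning, the Metropolis algorithm, mixtures and cycles. Later methods based on auxiliary variables, deterministic proposals and persistent directions follow the same pattern. They need not be reversible, but they inherit invariance from the detailed balance of their component steps. This paper asks whether that pattern is forced.

For samplers with a bounded number of evaluations per step, it is. Theorem 1 converts any such exact sampler into a black-box algorithm for its time reversal, at a cost that depends on neither the state space nor the target. This is a converse to the Metropolis construction. Theorem 2 shows that its exponential dependence on the number of evaluations is necessary.

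If the number of evaluations may grow without bound on unfavorable targets, the pattern is not forced. Theorem 3 gives an exact sampler that is exponentially faster, on a class of targets, than every hybrid of reversible steps. Its invariance rests on a counting estimate rather than on a pairing of forward and backward moves. The class is artificial, and the sampler can be very expensive outside it.

Earlier optimality and representation results start from some form of balance. Peskun (1973), Tierney (1998) and Billera and Diaconis (2001) single out the Metropolis rule among reversible kernels. Neklyudov, Welling, Egorov and Vetrov (2020), Andrieu, Lee and Livingstone (2020) and Andrieu and Livingstone (2021) express many existing algorithms through involutions. Lifting a chain can accelerate it [Diaconis, Holmes and Neal (2000)], but at most about quadratically [Chen, Lovász and Pak (1999)]. That bound compares a lift with its own projection, whereas Theorem 3 compares one sampler with all reversible samplers. Counting evaluations is standard in the complexity theory of log-concave sampling [Chewi et al. (2023); Chen, Chewi, Lu and Zhang (2026)], where correctness is required only on a specified class.

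Section 2 gives definitions. Section 3 treats samplers with bounded cost, and Section 4 proves the exponential separation. Borrowed techniques are credited where they are used.

## 2. Samplers and their reversals

**2.1. Notation and definitions.** Let $E$ be a standard Borel space with a probability measure $\mu$, taken to be uniform when $E$ is finite. A *target* is a $\mu$-integrable function $w$ from $E$ to the positive rationals. It defines
$$\pi(dx)=w(x)\mu(dx)/\mu w,\qquad \mu w=\int w\,d\mu.$$
Rational values correspond to evaluation in finite precision. We write $\|\nu-\pi\|=\sup_A|\nu(A)-\pi(A)|$.

A *sampler* receives a state $z_0=x$ and the value $w(x)$. It chooses further states $z_1,z_2,\ldots$ and is told $w(z_i)$ after each choice. Eventually it stops and returns a state $y$. Each decision is drawn from a measurable kernel that depends only on the states and values seen so far. By convention, no state is evaluated twice and $y$ is one of the $z_i$. For every target, the sampler must stop almost surely from almost every $x$.

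The *cost* of a step is the number of evaluated states other than $x$. The *mean cost* is its expectation when $x\sim\pi$. Other computation is free. We use the same letter for a sampler and its transition kernel.

A sampler $P$ is *exact* if $\pi P=\pi$ for every target. A sampler $P^*$ is a *reversal* of $P$ if
$$\pi(dx)P(x,dy)=\pi(dy)P^*(y,dx)$$
for every target. A sampler that is its own reversal is *reversible*.

**2.2. Metropolis kernels and hybrids.** A general Metropolis update draws an auxiliary variable given $x$, proposes the image of the pair under an involution, and accepts with the Hastings probability [Tierney (1998)]. The resulting sampler is reversible.

A *hybrid* draws an auxiliary variable given $x$, possibly using evaluations of $w$. It then applies a finite combination of mixtures and cycles of updates, each reversible for the joint distribution under every target, and discards the auxiliary variable. Its *total cost* is the mean cost of the draw plus the expected sum of the stationary mean costs of the updates. Flipping a direction or momentum is a reversible update, so a run of a lifted Metropolis chain is a hybrid.

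Reading every cycle backward gives a reversal of a hybrid. Each update still starts from the joint distribution, so the total cost is unchanged. Thus every hybrid can be run backward as cheaply as forward.

## 3. Samplers with bounded cost

**3.1. A converse to the Metropolis construction.** The *record* of a step lists the evaluated states in order, their values and the output:
$$t=\big((z_0,a_0),\ldots,(z_n,a_n);y\big).$$

**THEOREM 1.** *Suppose $P$ is exact and has cost at most $k$ for every target and starting point. Then there is a procedure, using $w$ only through evaluations, that draws the record of a stationary step of $P$ conditionally on its output $y$. For every target and $\pi$-almost every $y$, its expected cost is at most $(3^k-1)/2$. Returning the first state of the record gives a reversal $P^*$.*

The proof occupies Sections 3.2 and 3.3.

**COROLLARY 1.** *Under these assumptions, $P$ is a lifted Metropolis algorithm whose auxiliary variable can be drawn at mean cost at most $(3^k-1)/2$. For each $n$ there is also a reversible sampler $R$ of mean cost at most $3^kn$ such that, for every target and $\pi$-almost every $x$,*
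$$\|R(x,\cdot)-\pi\|\le\|P^n(x,\cdot)-\pi\|.$$

**PROOF.** Adjoin a uniform direction $\sigma\in\{+,-\}$. Given $(x,\sigma)$, draw a record $t$ that starts at $x$ if $\sigma=+$ and ends at $x$ if $\sigma=-$. At stationarity $t$ is independent of $\sigma$. The involution that moves $x$ to the other end of $t$ and flips $\sigma$ therefore preserves the joint distribution, and its Hastings probability is 1. Follow this update by another flip of $\sigma$. Started with $\sigma=+$, the resulting chain moves according to $P$.

For the second statement take $R=P^n(P^*)^n$. Applying a $\pi$-invariant kernel cannot increase the distance to $\pi$. □

**3.2. A cancellation identity.** Let $Q$ denote the kernels defining $P$, and let $t_i$ be the first $i+1$ pairs of a record. Define
$$m(dt)=a_0\,\mu(dz_0)\,Q(dz_1\mid t_0)\cdots Q(dz_n\mid t_{n-1})\,Q(\text{stop at }y\mid t_n),$$
with counting measure on $n$, the values $a_i$ and the choice of output. This measure involves no target. It is finite on records whose values lie in a given finite set.

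Let $m_w$ be its restriction to records that agree with $w$. Then $m_w/\mu w$ is the distribution of the record of a stationary step. Exactness says that
$$m_w(y\in B)=\int_B w\,d\mu. \tag{1}$$
On a finite space, (1) is a fractional partition identity of the kind studied by Jain and Klauck (2010).

Let $D(t)$ be the set of states of $t$ other than $y$, so $|D(t)|\le k$. A *configuration* consists of a record $t$, sets $J\subset I\subset D(t)$, and a positive rational function $b$ on $I$, such that $t$ has the values $b$ on $J$ and the value 1 on $D(t)\setminus J$. The value $a$ of $t$ at $y$ is unrestricted. The configuration is *even* or *odd* according to the parity of $|I\setminus J|$. Its *key* is $(y,a,I,b)$.

Give configurations the measure $M$ formed from $m$ and counting measure on $(J,I,b)$. Write $M^+$ and $M^-$ for its even and odd parts.

**LEMMA 1.** *On keys with $I\ne\varnothing$, the images of $M^+$ and $M^-$ coincide. On keys with $I=\varnothing$ and value $a$, the image of $M^+$ is $a\,\mu(dy)$.*

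**PROOF.** Fix $r\ge0$ and values $a,b_1,\ldots,b_r$. For $J\subset\{1,\ldots,r\}$ define a finite measure $\lambda_J$ on $E^{r+1}$ as follows. The number $\lambda_J(A)$ is the $m$-integral of the number of tuples $(x_1,\ldots,x_r)$ of distinct elements of $D(t)$ such that $(y,x_1,\ldots,x_r)\in A$ and $t$ has value $a$ at $y$, value $b_j$ at $x_j$ for $j\in J$, and value 1 elsewhere. It suffices to show that
$$\sum_J(-1)^{r-|J|}\lambda_J=\begin{cases}a\mu,&r=0,\\0,&r\ge1.\end{cases} \tag{2}$$

Take refining finite partitions of $E$ that generate its $\sigma$-algebra. For distinct cells $C_0,\ldots,C_r$ of one partition, let $w_J$ equal $a$ on $C_0$, $b_j$ on $C_j$ for $j\in J$, and 1 elsewhere. By (1), $m_{w_J}(y\in C_0)=a\mu(C_0)$ for every $J$.

A record that misses $C_j$ contributes equally for $J$ and $J\triangle\{j\}$, so it cancels from the alternating sum. Hence
$$\sum_J(-1)^{r-|J|}\,m_{w_J}\big(y\in C_0,\ t\text{ visits each of }C_1,\ldots,C_r\big) \tag{3}$$
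equals $a\mu(C_0)$ if $r=0$, and equals 0 otherwise.

A record whose states lie in distinct cells contributes equally to (3) and to the left side of (2) on $C_0\times\cdots\times C_r$. It contributes nothing to (2) on rectangles with a repeated cell.

The remaining records with values in $\{1,a,b_1,\ldots,b_r\}$ have $m$-measure tending to zero as the partitions are refined. Each contributes to a number of terms and rectangles bounded in terms of $k$ and $r$. Summing over rectangles and passing to the limit proves (2) on a generating algebra, and hence everywhere. □

The case $k=1$ has a simple consequence.

**COROLLARY 2.** *An exact sampler whose cost is always at most 1 is reversible.*

**PROOF.** Let $F_{b,a}(dx,dy)$ be the $m$-measure of moves from $x$, with value $b$, to $y\neq x$, with value $a$. Equation (2) with $r=1$ says that the net flow
$$F_{b,a}(dx,dy)-F_{a,b}(dy,dx)$$
does not depend on $b$. By antisymmetry it does not depend on $a$ either. The mass of $F_{b,a}$ is at most $b$, so letting $b\to0$ shows that the net flow is nonpositive. Antisymmetry makes it zero. □

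Thus, for a fixed candidate kernel, the acceptance rules compared by Peskun (1973) and Tierney (1998) include every exact rule that evaluates only the candidate.

**3.3. The reversal algorithm.** The image of $M^+$ on keys is $\sigma$-finite, so we can fix conditional distributions of an even configuration given its key. They depend on the sampler but not on the target. The following procedure is a randomized form of the involution principle of Garsia and Milne (1981).

1. Draw an even configuration with output $y$, value $a=w(y)$ and $I=\varnothing$.
2. If $J=D(t)$, stop and return $t$. Otherwise let $z$ be the first state of $t$ in $D(t)\setminus J$. If $z\in I$, remove it from $I$. If not, evaluate $w(z)$, add $z$ to $I$ and set $b(z)=w(z)$.
3. Draw a new even configuration with the current key, and go to step 2.

**PROOF OF THEOREM 1.** Let $M_w$ be the restriction of $M$ to keys with $a=w(y)$ and $b=w|_I$. Since this restricts only the key, the conditional distributions and the cancellation in Lemma 1 are unaffected.

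The measure $M_w$ is finite. Each value in its records is either $w(z_i)$ or 1. Each of the at most $2^{k+1}$ prescriptions of these alternatives describes a run of the sampler, of mass at most $\max(1,\mu w)$.

For measurable $B$, Lemma 1 gives
$$\int_{\{y\in B\}}(-1)^{|I\setminus J|}3^{-|I|}\,dM_w=\int_Bw\,d\mu.$$
For fixed $(t,J)$ there are $2^{|D(t)\setminus J|}$ choices of $I$, and the integrand sums over them to $3^{-|D(t)|}2^{|D(t)\setminus J|}$. Therefore $M_w(y\in B)\le3^k\int_Bw\,d\mu$. Lemma 1 also gives $(M_w^+-M_w^-)(y\in B)=\int_Bw\,d\mu$. Consequently
$$M_w^-(y\in B)\le\frac{3^k-1}{2}\int_Bw\,d\mu. \tag{4}$$

Call a configuration *complete* if $J=D(t)$. Complete configurations are even, and the restriction of $M_w$ to them is $m_w$. On the other configurations, the change made in step 2 is an involution that preserves $M_w$ and reverses parity. It therefore carries the incomplete part of $M_w^+$ to $M_w^-$. By Lemma 1, step 3 carries $M_w^-$ to the part of $M_w^+$ with $I\neq\varnothing$.

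Start with $y$ distributed according to $w\mu$. Let $\nu_j$ be the measure of the $j$th even configuration on runs that reach it. Then $\nu_0$ is the part of $M_w^+$ with $I=\varnothing$. The preceding paragraph and induction give
$$\nu_0+\cdots+\nu_j\le M_w^+\qquad\text{for all }j.$$
Thus the procedure stops almost surely. The measure of its output is dominated by $m_w$ and has the same total mass, so it equals $m_w$.

The state $y$ never changes during the procedure, so the output has the required conditional distribution. Each visit to an odd configuration uses at most one evaluation, and the occupation measure of these visits is at most $M_w^-$. Since (4) holds for all $B$, the cost bound follows. □

**3.4. The exponential cost is necessary.**

**THEOREM 2.** *There is $c>0$ such that, for all large $k$, some exact sampler on a finite space always has cost at most $k$, while each of its reversals has mean cost at least $2^{ck}$ on some target.*

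The example averages a polynomial of low degree over a family with limited independence, a cancellation also used by Jordan et al. (2025). The family is replicated secret sharing [Ito, Saito and Nishizeki (1987)]. The lower bound follows the list-recovery strategy of Yamakawa and Zhandry (2022).

Let $\ell$ be the largest even integer with $576\ell+2\le k$, and put $r=576\ell$. A *seed* is an array $x=(x_T)$ of vectors in $\{-1,1\}^r$, indexed by the $\ell$-element subsets $T$ of $\{1,\ldots,r\}$. Its $i$th *share* is $s_i(x)=(i,(x_T)_{T\not\ni i})$.

**LEMMA 2.** *Given a set of $q$ shares, at most $q^2$ seeds have $2\ell$ or more of their shares in the set.*

**PROOF.** Let $X$ be uniform on these seeds. Let $Z$ be uniform among the shares of $X$ in the set, and let $i$ be its index. For each $T$, the share $Z$ determines $X_T$ unless $i\in T$. That event has probability at most $1/2$ given $X$.

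Order the sets $T$, and condition on the components $W$ preceding $X_T$. Let $\alpha$ be the conditional distribution of $X_T$, and let $\beta\le\alpha/2$ be its part on $\{i\in T\}$, of total mass $|\beta|$. The entropy of $X_T$ remaining after $Z$ is observed is at most
$$\sum\beta\log(|\beta|/\beta)\le\sum\beta\log(1/\alpha)\le\tfrac12\sum\alpha\log(1/\alpha).$$
Thus $I(X_T;Z\mid W)\ge H(X_T\mid W)/2$. The chain rule gives $\log q\ge I(X;Z)\ge H(X)/2$. □

**PROOF OF THEOREM 2.** Let $E$ be the disjoint union of a state $o$, the set $\mathcal X$ of seeds, the set $\mathcal Y=\{-1,1\}^r$ and the set of shares. Let $\delta$ be the reciprocal of twice the number of shares. For any target, put $\phi(s)=1$ if $w(s)>\delta w(o)$, and $\phi(s)=-1$ otherwise. Define
$$v_i(x)=\phi(s_i(x))\prod_T(x_T)_i.$$

For a uniform seed, the coordinates of $v$ indexed by any $T$ are independent uniform signs, because their shares do not involve $x_T$. Let $B$ be a sum of $r$ independent uniform signs, and define a kernel from $\mathcal X$ to $\mathcal Y$ by
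$$G(x,y)=2^{-r}\,\frac{(y\cdot v(x))^\ell}{\mathrm E B^\ell}.$$
This is a polynomial of degree $\ell$ in $v(x)$. For every target, $G$ therefore carries the uniform distribution on $\mathcal X$ to the uniform distribution on $\mathcal Y$.

Consider the tour that goes from $o$ to a uniform seed, moves to $\mathcal Y$ by $G$, and returns to $o$. Its visiting probabilities are $h(o)=1$, $h=1/|\mathcal X|$ on $\mathcal X$ and $h=2^{-r}$ on $\mathcal Y$. Put $f(z)=\min\{w(z),w(o)h(z)\}$.

The sampler leaves shares fixed. From any other state $z$, it joins the tour with probability $f(z)/w(z)$ and otherwise stays. On the tour, it stops at each subsequent state $z'$ with probability $f(z')/(w(o)h(z'))$. This takes at most $r+2$ evaluations.

By induction along the tour, the mass arriving at $z$ is $w(o)h(z)$. An amount $f(z)$ stops there and is replaced by an equal amount joining the tour. Hence the sampler is exact.

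Now take $w=h$ on the tour, and give the shares independent values, uniform on $\{\delta,2\delta\}$. Then $\pi(\mathcal Y)\ge1/4$. A reversal started from a uniform $y\in\mathcal Y$ must produce a pair $(x,y)$ with distribution $G(x,y)/|\mathcal X|$. Since
$$\mathrm E B^\ell\ge\binom r{\ell/2}\frac{\ell!}{2^{\ell/2}}\ge(24\ell/e)^\ell\ge(8\ell)^\ell,$$
this pair satisfies $|y\cdot v(x)|\ge4\ell$ with probability at least $1-2^{-\ell}\ge3/4$. Call such a seed *good*.

Suppose the reversal has mean cost at most $n$ on these targets. It then finds a good seed within $16n$ evaluations with probability at least $1/2$. Stop it after $16n$ evaluations and, if it has returned a seed, evaluate that seed's shares. By Lemma 2, at most $(16n+r)^2$ seeds ever have $2\ell$ shares evaluated.

When a given seed reaches this count, its remaining signs are still independent and uniform. By Hoeffding's inequality, its conditional probability of being good is at most $2e^{-2\ell^2/r}$. Summing over seeds gives
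$$\tfrac12\le2(16n+r)^2e^{-\ell/288},$$
which proves the theorem. □

## 4. A sampler that is faster than every hybrid

**THEOREM 3.** *There is $c>0$ such that, for all large $d$, there are an exact sampler $P$ on $\{0,1\}^d$ and a class $\mathcal C$ of targets with the following properties.*

*(i) For every target in $\mathcal C$ and every $x$, the expected cost of a step from $x$ is at most 31, and*
$$\|P^3(x,\cdot)-\pi\|\le2^{-cd}.$$

*(ii) Suppose $R$ has a reversal $R^*$, and both have mean cost at most $2^{cd}$ throughout $\mathcal C$. Then, for some target in $\mathcal C$,*
$$\int\|R(x,\cdot)-\pi\|\,\pi(dx)\ge1-2^{-cd}.$$

The sampler $R$ may be an entire run of a chain. By Section 2.2, part (ii) applies to every hybrid of total cost at most $2^{cd}$ on $\mathcal C$. Below, all $O(\cdot)$ constants are absolute.

**4.1. The sampler.** Put $N=2^d$ and choose a prime $p$ between $N^{1/18}/2$ and $N^{1/18}$. Let $U$ be a set of $p^2$ *blocks*. Identify part of $E$ with the set $U\times\mathbb F_p^8$ of *main states*. Write $n_\pm=p^7\pm p^6$.

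Reserve one further state as an anchor, and one state for each of the following entries:

- a table value $\phi_{u,i}(s)\in\mathbb F_p$, for $u\in U$, $1\le i\le8$ and $s\in\mathbb F_p$;
- a pointer $\operatorname{next}(x,j)$, which is a main state or blank, for each main state $x$ and $1\le j\le n_+$;
- a receipt $\operatorname{back}(y)$, which is a pair $(u,j)$ or blank, for each main state $y$;
- a root $\rho\in E$.

This uses $O(p^{17})$ states. Code the possible values of each entry by integers in $\{1,\ldots,N\}$. An entry is read from the ratio of $w$ at its reserved state to $w$ at the anchor. A ratio that is not a valid code is read as a fixed default. Thus every target determines all the entries.

Define $S=\bigcup_uS_u$, where
$$S_u=\Big\{(u,s):\ s_1s_2+s_3s_4+s_5s_6+s_7s_8=\sum_{i=1}^8\phi_{u,i}(s_i)\Big\}.$$
Elements of $S_u$ can be hard to find, but no choice of tables changes their number by much. The following is the character estimate behind the inner-product extractor [Chor and Goldreich (1988)].

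**LEMMA 3.** *For every target and block, $n_-\le|S_u|\le n_+$.*

**PROOF.** Let $\chi$ be a nontrivial additive character of $\mathbb F_p$. The matrix $(\chi(ss'))$ has operator norm $\sqrt p$. Hence, for arbitrary functions $\phi$ and $\psi$,
$$\Big|\sum_{s,s'}\chi\big(ss'-\phi(s)-\psi(s')\big)\Big|\le p^{3/2}.$$
Write the indicator of the equation defining $S_u$ as an average over characters. The trivial character contributes $p^7$. Each of the others contributes at most $p^6/p$ in absolute value. □

We can therefore draw $j$ exactly uniformly from $\{1,\ldots,|S_u|\}$ while rarely computing $|S_u|$. First draw $j$ uniformly from $\{1,\ldots,n_+\}$. If $j>n_-$, read all $8p$ table values of the block, and redraw uniformly from $\{1,\ldots,|S_u|\}$ if $j>|S_u|$. The expected cost is at most $16p/(p+1)<16$.

A step of $P$ from $x$ proceeds as follows.

1. If $w(x)\le w(\rho)/N^2$, move to $\rho$.
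2. Otherwise, go to step 4 with probability $1/N$. Also go to step 4 if $x\notin S$.
3. Now $x\in S_u$ for some $u$. Draw $j$ uniformly from $\{1,\ldots,|S_u|\}$ and read $y=\operatorname{next}(x,j)$. If $y$ is not blank, $\operatorname{back}(y)=(u,j)$ and $w(y)=w(x)$, move to $y$. Otherwise go to step 4.
4. Evaluate $w$ everywhere. With $P_0$ denoting the substochastic kernel of the moves in steps 1 and 3, draw $y$ with probability proportional to
$$\Delta(y)=w(y)-\sum_{x'}w(x')P_0(x',y).$$

Rare exhaustive corrections are also used for perfect sampling by Göbel, Liu, Manurangsi and Pappik (2024). Storing pointers at addresses that are hard to find follows the cheat sheets of Aaronson, Ben-David and Kothari (2016).

**PROPOSITION 1.** *The sampler $P$ is well defined and exact.*

**PROOF.** Step 1 delivers mass only to $\rho$, and delivers at most $w(\rho)/N$. In step 3, a state $y$ accepts mass from only one pair $(u,j)$. There are at most $|S_u|$ senders. Each has weight $w(y)$ and selects $j$ with probability at most $(1-1/N)/|S_u|$. Hence $\Delta\ge0$.

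The total $\sum_y\Delta(y)$ equals $\sum_xw(x)(1-P_0(x,E))$, which is the mass entering step 4. That step therefore supplies exactly the deficit at every state. □

**4.2. The targets.** A *slot* is a pair $(u,j)$ with $1\le j\le|S_u|$. Given tables, a root in $S$ and a matching between slots and elements of $S$, define a target as follows.

For $x\in S_u$, let $\operatorname{next}(x,j)$ be the partner of $(u,j)$. Let $\operatorname{back}(y)$ be the partner of $y$. All pointers and receipts not specified in this way are blank. Set $w=1$ on $S$. Give each state reserved for an entry the weight $N^{-4}$ times its code, and every remaining state the weight $N^{-4}$. Thus $w\le N^{-3}$ off $S$, and $\pi(S^c)\le N^{-2}$.

For $H\in\{1,p\}$ define a distribution $\Gamma_H$ on such targets. The table values are independent and uniform, and the root is uniform on $S$. Choose a *height* function $g:U\to\mathbb Z_H$ uniformly among those with level sets of equal size. States and slots inherit the height of their block. For each height, independently choose a uniform matching of maximum size between the slots of that height and the elements of $S$ of the next height.

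Under $\Gamma_1$ the matching is a uniform bijection. Let $L_u$ be the set of partners of the slots of $u$, and put
$$\varepsilon_u=\frac12\sum_v\left|\frac{|L_u\cap S_v|}{|S_u|}-\frac{|S_v|}{|S|}\right|.$$
Let $\mathcal C$ consist of the targets in the support of $\Gamma_1$ with $\max_u\varepsilon_u\le1/p$. The hypergeometric variance formula and the Cauchy–Schwarz inequality give $\mathrm E\,\varepsilon_u^2\le p^2/n_-$. By Markov's inequality and a union bound,
$$\Gamma_1(\mathcal C)\ge1-p^6/n_-=1-O(1/p). \tag{5}$$

**PROOF OF THEOREM 3(i).** For a target in $\mathcal C$, every state outside $S$ moves to the root. A state in $S_u$ enters step 4 with probability $1/N$ and otherwise moves uniformly to $L_u$.

The anchor, the root entry and $w(\rho)$ cost 3 evaluations. Testing membership in $S$ costs 8, drawing $j$ costs at most 16 on average, and the rest of step 3 costs 3. Step 4 contributes at most 1 to the expectation. The total is at most 31.

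Two moves by step 3 from $S_u$ give a mixture of the uniform distributions on the sets $L_v$, with weights $|L_u\cap S_v|/|S_u|$. The uniform distribution on $S$ is the same mixture with weights $|S_v|/|S|$. Hence
$$\|P^3(x,\cdot)-\pi\|\le1/p+3/N+N^{-2}.\qquad\square$$

**4.3. The lower bound.** The targets from $\Gamma_p$ serve as decoys. With few evaluations they cannot be told from the targets of $\Gamma_1$. On a decoy, however, following pointers only increases the height, and detailed balance forbids such one-way motion.

Draw a target from $\Gamma_H$, draw $X\sim\pi$, and run any sampler from $X$. Put $q=\lfloor p^{1/9}\rfloor$. The *short run* consists of $X$, the first $q$ evaluations, and the output if the sampler stops by then.

We compare it with an *ideal experiment* having the same distribution of tables. An ideal state is drawn by choosing a uniform block $u$ and then a uniform element of $S_u$. Both $X$ and $\rho$ are independent ideal states. A slot whose partner is requested and not yet known receives a new independent ideal state. An element of $S$ whose partner is requested and not yet known receives a uniform element of $U\times\{1,\ldots,n_-\}$. Revealed pairs are remembered in both directions, with earlier answers taking precedence.

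**LEMMA 4.** *For $H=1$ and $H=p$, the joint distribution of the tables, the root and the short run is within $O(q^2/p)$ of its distribution in the ideal experiment.*

**PROOF.** Fix the tables and, initially, the heights. By Lemma 3, the two sides of each matching have sizes in ratio $1+O(1/p)$, and each side has at least $pn_-$ elements. As long as no unmatched element has been encountered, a newly requested partner is blank with probability $O(1/p)$. Otherwise it is uniform on the unused elements of the other side.

At most $q$ elements have been used. We may therefore replace this answer, with error $O(1/p)$, by first choosing a uniform block of the required height and then a uniform element of $S$ in it, or a uniform index at most $n_-$. The states $X$ and $\rho$ can be replaced by ideal states with the same error. These replacements cost $O(q/p)$ in total.

Now average over the heights in the modified experiment. At any request, condition on the past and on the heights of the at most $2q$ blocks involved in this or earlier requests and answers. The other heights are exchangeable. The answering block is one of the conditioned blocks with probability at most $2q/p$, and is otherwise uniform among the remaining blocks. Its conditional distribution is thus within $O(q/p)$ of uniform on $U$. Summing over requests proves the lemma. □

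Call a block *open* if it contains $X$, $\rho$ or a state previously returned by a pointer. A *guess* is an evaluation of $w(z)$, $\operatorname{next}(z,j)$ or $\operatorname{back}(z)$ for some $z\in S$ whose block is not open.

**LEMMA 5.** *Under either $\Gamma_H$, the short run contains a guess with probability $O(q^8/p)$.*

**PROOF.** By Lemma 4 it suffices to consider the ideal experiment. Reveal all table values of a block when it opens. Before each evaluation concerning a main state $z$, also reveal the eight values that decide whether $z\in S$.

Until the first guess, the run depends on the tables only through revealed values. Each newly revealed value in an unopened block is therefore uniform given the past. There are at most $8q$ such values.

Each table of an unopened block has at most $q$ revealed values. A new value thus completes the defining equation for at most $q^7$ main states, and each equation holds with probability $1/p$. A guess requires one of these equations to hold, so its probability is at most $8q^8/p$. □

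**PROOF OF THEOREM 3(ii).** Let $(X,Y)$ be a stationary step of the reversible sampler $(R+R^*)/2$, and let $K$ be its cost. Let $A$ be the event that $K\le q$ and that $X$ and $Y$ are elements of $S$ in different blocks.

First draw the target from $\Gamma_p$. Put
$$F=\big\{X,Y\in S,\ g(Y)-g(X)\in\{1,\ldots,q\}\pmod p\big\},$$
and define $F'$ by exchanging $X$ and $Y$. These events are disjoint because $2q<p$.

Suppose $A$ occurs without a guess. The output has been evaluated, so its block is open. Each pointer that opens a block comes from an open block and raises the height by one. Therefore either $F$ occurs, or $g(Y)-g(\rho)\in\{0,\ldots,q\}$ modulo $p$. The latter event has probability $O(q/p)$, since $Y\sim\pi$ given the target and the heights. By Lemma 5,
$$\Pr(A\setminus F)=O(q^8/p).$$
Also $F'\subset\{K>q\}\cup(A\setminus F)$. Reversibility gives $\Pr(F)=\Pr(F')$, and hence
$$\Pr(A)\le\Pr(K>q)+O(q^8/p). \tag{6}$$

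Both events in (6) are determined by the tables and the short run. By Lemma 4, (6) also holds under $\Gamma_1$.

Suppose the mean costs on $\mathcal C$ are at most $p^{1/10}$. Under $\Gamma_1$, equation (5) gives $\Pr(K>q)=O(p^{-1/90})$. It follows from (6) that $X$ and $Y$ lie in the same set $S_u$ with probability $1-O(p^{-1/90})$. By (5), this holds for some fixed target in $\mathcal C$.

The event is symmetric in $X$ and $Y$, so it has the same probability under $R$. Since $\pi(S_u)\le2/p^2$ for every $u$,
$$\int\|R(x,\cdot)-\pi\|\,\pi(dx)\ge1-O(p^{-1/90}).$$
As $p\ge2^{d/18-1}$, both parts of the theorem hold with $c=1/2000$ for large $d$. □

## 5. Conclusions

When the number of evaluations per step is bounded for all targets, exact invariance implies a lifted Metropolis representation. For a fixed bound, no exact sampler can outperform the best reversible sampler by more than a constant factor in evaluations, whatever the state space. Without such a bound, the gain can be exponential in the dimension. It is then enough to ensure that cheap moves never deliver too much mass to a state, and this can be done without any cheap way of finding that state's predecessors.

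The results count only density evaluations. The conditional distributions in Section 3.3 may be hard to compute. Theorem 3 also does not cover auxiliary variables whose conditional distribution is itself expensive to sample, such as the companion chains used in tempering.

Two questions remain open. Theorem 2 shows that a sampler of bounded cost can be exponentially hard to reverse, but a different reversible sampler might always match its performance with only polynomial overhead in $k$. It is also unknown whether the counting principle of Section 4 gives an advantage for posterior distributions that arise in applications.
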